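\documentclass[11pt,reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}

\begin{document}

\title[One comparison matrix, every shortlist]{Pairwise ranking: one comparison matrix can produce every shortlist of logarithmic length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To apply Principal Eigenvector to an additive comparison matrix $A$, one chooses a base $b>1$ and ranks the items by the Perron vector of $(b^{A_{ij}})$. For every large $n$ we construct a single $n\times n$ matrix $A$ for which any $\lfloor c\log n\rfloor$ items can be made to lead the ranking, in any order, by the choice of base alone. Here $c>0$ is an absolute constant. This matrix produces $n^{\Omega(\log n)}$ rankings, and every two items exchange first place $n^{\Omega(\log n)}$ times. A second construction reverses one pair $n^{\Omega(\log n)}$ times with arbitrarily large margins. We also show that an upper bound of $2^{n^{o(1)}}$ on the number of reversals would prove Valiant's permanent versus determinant conjecture over $\R$. Such examples need high precision: integer entries bounded by $W$ allow at most $Wn(n-1)$ reversals of a pair.
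\end{abstract}
\maketitle

\section{Introduction}
Comparisons among $n$ items are often stored in a real skew-symmetric matrix $A$, called an \emph{additive paired comparison matrix} (APCM). Saaty's Principal Eigenvector method \cite{saaty} takes ratios as input, so $A$ must first be exponentiated in some base $b=e^k$ with $k>0$. We write
\[ X^{(k)}=(e^{kA_{ij}}),\qquad v(k)=\text{the Perron vector of }X^{(k)}. \]
The items are ranked by the entries of $v(k)$. Nothing in the data determines $k$, since changing $k$ amounts to changing the unit in which $A$ is measured.

Tran \cite{tran} compared this method with HodgeRank and Tropical Eigenvector, whose rankings do not depend on $k$. Her theorem says that, for $n\ge4$, any two of the three methods return any two prescribed rankings on a suitable matrix. The other two methods are the limits of $\frac1k\log v(k)$, modulo constants, as $k\to0$ \cite{tranlimit} and, when the tropical eigenvector is unique, as $k\to\infty$ \cite{abg}. Her theorem thus prescribes two points on a curve of rankings, and the matrix is chosen after the rankings are known. She also plots this curve for one $4\times4$ matrix, and notes that its passage between the two limits is not understood \cite[Section 4.1]{tran}. This suggests choosing the matrix first.

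\medskip\noindent
\textbf{Problem.} How much of the Principal Eigenvector ranking of one fixed matrix can be dictated by the choice of base? How often can two items change order?
\medskip

That the ranking can depend on $k$ was observed by Genest, Lapointe and Drury \cite{gld}, and it has since been seen in real data \cite{pc,iop}. The recent survey \cite[Section 5]{bc} collects examples, each with a few reversals. Furtado and Johnson \cite{fj} prescribe the orders of the right and inverse left Perron vectors, again with a matrix that depends on the two orders. To our knowledge, no family of comparison matrices with superpolynomially many rankings or reversals has appeared.

A \emph{list} of length $r$ is a sequence $(i_1,\dots,i_r)$ of distinct items. We say that a vector $v$ \emph{begins with} this list if $v_{i_1}>\dots>v_{i_r}>v_l$ for every other item $l$. We can now state the main theorem.

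\begin{thm}\label{thm:main}
There is a constant $c>0$ such that, for every sufficiently large $n$, some $n\times n$ APCM has the following property. Put $r=\lfloor c\log n\rfloor$ and $T=n^r$. For any two lists of length $r$ there are exponents $0<k_1<\dots<k_T$ such that $v(k_j)$ begins with the first list for odd $j$ and with the second list for even $j$.
\end{thm}

In particular, this one matrix produces at least $n(n-1)\cdots(n-r+1)=n^{\Omega(\log n)}$ rankings, although it has only $\binom n2$ free entries. Its HodgeRank and Tropical Eigenvector rankings stay fixed throughout.

The leading scores in this construction are close to each other. Our second theorem shows that frequent reversals do not require near ties.

\begin{thm}\label{thm:margin}
There is a constant $c>0$ such that the following holds for all sufficiently large $m$. Let $r\ge2$, $x,y\in\R^r$ and $\delta>0$. There are an APCM on the items $1,\dots,r$ and at most $m$ auxiliary items, and exponents $1<k_1<\dots<k_T$ with $T\ge m^{c\log m}$, with two properties. At each $k_j$ the items $1,\dots,r$ are ahead of all auxiliary items. For all $i,l\le r$,
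\begin{equation}\label{eq:margin}
\Bigl|\frac1{k_j}\log\frac{v_i(k_j)}{v_l(k_j)}-(x_i-x_l)\Bigr|<\delta
\end{equation}
when $j$ is odd, and the same holds with $y$ in place of $x$ when $j$ is even.
\end{thm}

Both proofs rest on the fact that Principal Eigenvector can evaluate a sum over the paths of an acyclic graph with edge weights $ce^{ak}$, where the coefficients may have either sign. We apply this to Carstensen's graphs with many parametric shortest paths \cite{car,ms,gr}, which are the source of the growth rate $n^{\Omega(\log n)}$. Conversely, every reversal is a zero of such a path sum. This identifies the maximal number of reversals with a quantity from algebraic complexity, up to a polynomial change of size (Theorem \ref{thm:equiv}).

Section \ref{sec:prelim} collects the facts we need about Perron vectors. Section \ref{sec:net} introduces path sums and encodes them in comparisons. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. Section \ref{sec:bounds} contains the proof of Theorem \ref{thm:margin} and the upper bounds, and Section \ref{sec:open} lists open problems.

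\section{Properties of Principal Eigenvector}\label{sec:prelim}
\noindent\textbf{Notations.} Logarithms are natural unless a base is shown. We write $\mathbf 1$ for the all-ones vector, $\circ$ for the Hadamard product, and $\rho(Y)$ for the spectral radius of $Y$. A nonnegative square matrix $Y$ is \emph{simple} if $\rho(Y)$ is positive and is a simple root of the characteristic polynomial. It then has a unique nonnegative eigenvector $v(Y)$ for $\rho(Y)$ with coordinate sum $1$. By the Perron--Frobenius theorem, nonzero irreducible matrices are simple. They remain simple if we adjoin indices whose columns are zero.

\subsection{Perturbation}
The following facts are standard.

\begin{lem}\label{lem:pert}
\textup{(1)} The map $Y\mapsto v(Y)$ is continuous on simple matrices.

\noindent\textup{(2)} Let $Y_\gamma=Y_0+\gamma Y'+O(\gamma^2)$ be an analytic family of nonnegative matrices with $Y_0$ simple. Let $w$ and $\ell$ be right and left eigenvectors for $\rho=\rho(Y_0)$ with $\ell w=1$, and put $g=Y'w$. Then $Y_\gamma$ is simple for small $\gamma$, and
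\[ \rho(Y_\gamma)=\rho+\gamma\,\ell g+O(\gamma^2). \]
If $Y_0g=0$, then $v(Y_\gamma)$ is proportional to $w+\gamma g/\rho+O(\gamma^2)$.
\end{lem}

\begin{proof}
For (1), let $Y_j\to Y$. The spectral radius is continuous, so every limit point of $v(Y_j)$ is a normalized eigenvector of $Y$ for $\rho(Y)$. It therefore equals $v(Y)$.

For (2), the matrix $Y_\gamma$ has exactly one eigenvalue near $\rho$, counted with multiplicity, and by continuity this is $\rho(Y_\gamma)$. This eigenvalue and a suitable eigenvector are analytic in $\gamma$. Differentiating at $0$ gives $(Y_0-\rho I)w'+g=\rho'w$, so $\rho'=\ell g$. If $Y_0g=0$, then $\ell g=\ell Y_0g/\rho=0$, and $w'-g/\rho$ lies in $\ker(Y_0-\rho I)=\R w$. Rescaling the eigenvector removes this multiple of $w$.
\end{proof}

\subsection{Removing the skew-symmetry constraint}
Partition the items into three \emph{classes} $I_0,I_1,I_2$, indexed modulo $3$. Call a position $(i,j)$ \emph{admissible} if $i\in I_t$ and $j\in I_{t+1}$ for some $t$. A \emph{cyclic array} $B$ assigns an arbitrary value $B_{ij}\in\R\cup\{-\infty\}$ to each admissible position. For $k>0$, its \emph{matrix} $Y(k)$ has the entry $e^{kB_{ij}}$ at each admissible position and $0$ elsewhere.

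\begin{lem}\label{lem:cyclic}
Let $B$ be a cyclic array. There are APCMs $A^H$ on the same items whose vectors $v(k)$ converge to $v(Y(k))$ as $H\to\infty$, at every $k>0$ for which $Y(k)$ is simple.
\end{lem}

\begin{proof}
At each admissible position with $B_{ij}$ finite, put $A^H_{ij}=H+B_{ij}$ and $A^H_{ji}=-A^H_{ij}$. This is consistent because $(j,i)$ is not admissible. Set all other entries to $0$. Then $e^{-kH}X^{(k)}\to Y(k)$, and Lemma \ref{lem:pert}(1) applies.
\end{proof}

The conclusions of Theorems \ref{thm:main} and \ref{thm:margin} are finitely many strict inequalities at finitely many exponents. It is therefore enough to realize them with cyclic arrays.

\section{Networks and their eigenvectors}\label{sec:net}
A \emph{network} is a directed graph without parallel edges whose nodes lie in layers $0,\dots,L$, where $L\ge1$. Each edge goes down by one layer, and layer $0$ consists of a single node $z$. The edge $p\to q$ has a weight $c_{pq}e^{a_{pq}k}$ with $a_{pq},c_{pq}\in\R$. For non-edges we put $a_{pq}=c_{pq}=0$. The \emph{value} of a node is
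\[ f_p(k)=\sum_{\pi:\,p\to z}\ \prod_{e\in\pi}c_ee^{a_ek},\qquad f_z=1, \]
where $\pi$ runs over directed paths. The nodes of layer $L$ are the \emph{outputs}, and the \emph{size} is the number of nodes. In the language of complexity theory, a network is an algebraic branching program with exponential weights.

Let $Z(N)$ be the largest number of distinct positive zeros of an output value, not identically zero, of a network of size at most $N$. It is finite by Descartes' rule: a nonzero linear combination of $s$ real exponentials has at most $s-1$ real zeros.

\begin{ex}
Join one output to $z$ by three paths of length two, with weights $e^{2k}$, $-5e^k$ and $6$. The output value is $(e^k-2)(e^k-3)$, so $Z(5)\ge2$.
\end{ex}

The layers are no real restriction. Take an acyclic graph with $\nu$ nodes and $E$ edges, with a source and a sink, and discard the nodes on no source--sink path. Place the others in layers $0,2,4,\dots$ in reverse topological order, and subdivide each edge, giving the extra edges weight $1$. This produces a network of size at most $\nu+2\nu E$ with the same path sum.

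\subsection{Encoding a network in comparisons}
We use the familiar device of writing a signed number as a difference of two positive ones. The \emph{block} of a network of size $N$ consists of $6N$ items $(p,\sigma,t)$, where $p$ is a node, $\sigma=\pm1$, and $t$ is the class of the item. For $0<\epsilon\le1$, its cyclic array is
\begin{equation}\label{eq:block}
B_{(p,\sigma,t),(q,\sigma',t+1)}=a_{pq}+\epsilon\sigma\sigma'c_{pq}+\sigma[p=z]-a_*.
\end{equation}
Here $[p=z]$ is $1$ if $p=z$ and $0$ otherwise, and $a_*=3+\max|a_{pq}|+\max|c_{pq}|$. All these entries are at most $-2$. Let $Q(k)$ be the matrix of this array.

Let $f_p^\epsilon(k)$ be the value of $p$ after each $c_e$ is replaced by $\sinh(k\epsilon c_e)/(k\epsilon)$. Then $f_p^\epsilon(k)\to f_p(k)$ as $\epsilon\to0$.

\begin{lem}\label{lem:block}
Fix $k>0$. Let $w$ be a positive vector on the block whose entries $w_{p,\sigma}$ do not depend on the class. Suppose that $\lambda w=Q(k)w+\mu\mathbf 1$ with $\lambda>0$ and $\mu\ge0$. Then there is $\kappa>0$ such that
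\[ w_{q,+}-w_{q,-}=\kappa f_q^\epsilon(k)\qquad\text{for every output }q. \]
\end{lem}

\begin{proof}
Put $\Delta_p=w_{p,+}-w_{p,-}$, and subtract the equation of $(p,-,t)$ from that of $(p,+,t)$. The term $\mu$ cancels. For $p=z$ we obtain
\[ \lambda\Delta_z=2e^{-ka_*}\sinh(k)\sum_{q,\sigma'}w_{q,\sigma'}>0. \]
For $p\ne z$ we obtain
\[ \lambda\Delta_p=2e^{-ka_*}\sum_qe^{ka_{pq}}\sinh(k\epsilon c_{pq})\,\Delta_q. \]
By induction, $\Delta_p=\Delta_z\,(2k\epsilon e^{-ka_*}/\lambda)^{j}f_p^\epsilon(k)$ for $p$ in layer $j$. All outputs lie in the same layer.
\end{proof}

\subsection{Networks from parametric shortest paths}
We use the following theorem of Carstensen \cite{car}; see also \cite{ms}, and \cite[Theorem 1]{gr} for a detailed proof. For every large $\nu$ there is an acyclic graph on $\nu$ nodes, with edge costs affine in a real parameter, such that the cost of the cheapest source--sink path has $\nu^{\Omega(\log\nu)}$ linear pieces. We need it in the form below.

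\begin{lem}\label{lem:car}
There is $c_0>0$ with the following property. For every large $N$ there is a layered graph as above, with at most $N$ nodes, one output, and edge costs $\omega_e(k)$ affine in $k$. It has $M\ge N^{c_0\log N}$ distinct paths from the output to $z$, each of which is the unique cheapest path at some positive value of $k$.
\end{lem}

\begin{proof}
Put Carstensen's graph into layers, giving the extra edges cost $0$. The size becomes at most $3\nu^3$. Choose a parameter value inside each linear piece, and translate the parameter to make these values positive. A cheapest path at a chosen value has the slope of that piece, so no path is cheapest at two of them. A small generic change of the constant terms of the costs breaks the remaining ties.
\end{proof}

We call the $M$ chosen values the \emph{test values}. Give the edges signs $s_e=\pm1$ and weights $s_ee^{-\Lambda\omega_e(k)}$, and let $f$ be the output value. If $\pi$ is the cheapest path at a test value $k$, with total cost $\omega_\pi(k)$, then
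\begin{equation}\label{eq:dom}
e^{\Lambda\omega_\pi(k)}f(k)\longrightarrow\prod_{e\in\pi}s_e\qquad(\Lambda\to\infty).
\end{equation}
This is the usual dominant-term argument for real zeros. The connection between Carstensen's graphs and algebraic complexity is developed in \cite{hy}.

\begin{cor}\label{cor:Z}
For large $N$ we have $Z(N)\ge(N^{c_0\log N}-1)/2$.
\end{cor}

\begin{proof}
With independent uniform signs, two distinct paths have opposite sign products with probability $1/2$. So for some choice of signs, the limit in \eqref{eq:dom} changes at least $(M-1)/2$ times between consecutive test values. Take $\Lambda$ large.
\end{proof}

\subsection{A network that selects every list}
For a list $\alpha=(i_1,\dots,i_r)$, define target scores by $\theta_{i_s}(\alpha)=r+1-s$, and $\theta_i(\alpha)=0$ for items $i$ outside the list.

\begin{lem}\label{lem:select}
Let $c=c_0/25$, let $n$ be large, and put $r=\lfloor c\log n\rfloor$ and $T=n^r$. There are
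\begin{itemize}
\item a network of size at most $n^{2/3}$,
\item real numbers $y_{iq}$, for each of the $n$ items $i$ and each output $q$,
\item finite sets $K_1,\dots,K_T\subset(0,\infty)$ with $\max K_j<\min K_{j+1}$,
\end{itemize}
such that, for every list $\alpha$ of length $r$ and every $j$, some $k\in K_j$ and $\varphi>0$ satisfy
\begin{equation}\label{eq:select}
\Bigl|\varphi\sum_qy_{iq}f_q(k)-\theta_i(\alpha)\Bigr|\le\frac1{10}\qquad\text{for all items }i.
\end{equation}
\end{lem}

\begin{proof}
Identify the items with distinct vectors of $\F_2^d$, where $d=\lceil\log_2n\rceil$. A list is then an element of $(\F_2^d)^r$, a group of order $J=2^{dr}\ge T$. Apply Lemma \ref{lem:car} with $N=\lfloor\sqrt n\rfloor$. For large $n$,
\[ \log(2J^4)\le\log2+4r\log(2n)\le5c(\log n)^2=\tfrac15c_0(\log n)^2\le\log M. \]
We can therefore take $K_1,\dots,K_T$ to be consecutive runs of $2J^3$ test values each.

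\emph{Labeling paths by lists.} Give the edges independent uniform labels $\xi_e=(\xi_{e,1},\dots,\xi_{e,r})$ in $(\F_2^d)^r$. Label each path by the sum of its edge labels. Two distinct paths have distinct nonzero incidence vectors, which are linearly independent over $\F_2$. Hence the path labels are uniform and pairwise independent.

Among the cheapest paths of one run, the number with a given label has mean $2J^2$ and variance at most $2J^2$. By Chebyshev's inequality it is zero with probability at most $1/(2J^2)$. There are $TJ\le J^2$ choices of a run and a label. So we can fix the $\xi_e$ in such a way that every label occurs in every run.

\emph{Reading a label with few outputs.} Put $\beta=1/(20r^2)$ and $D=2(d+1)/\beta^2$. There are $u_1,\dots,u_D\in\F_2^d$ with
\begin{equation}\label{eq:bias}
\Bigl|\frac1D\sum_{h=1}^D(-1)^{u_h\cdot x}\Bigr|\le\beta\qquad\text{for all }x\ne0.
\end{equation}
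This is a small-bias set in the sense of \cite{nn}. For random $u_h$, Hoeffding's inequality bounds the failure probability by $2^d\cdot2e^{-D\beta^2/2}=(2/e)^{d+1}<1$.

For each pair $(s,h)$ with $s\le r$ and $h\le D$, take a copy of the graph with edge weights $(-1)^{u_h\cdot\xi_{e,s}}e^{-\Lambda\omega_e(k)}$. Identify the sinks of the copies. The resulting network has outputs $q=(s,h)$, and its size is at most $rD\sqrt n\le n^{2/3}$ for large $n$. Put
\[ y_{i,(s,h)}=\frac{r+1-s}{D}\,(-1)^{u_h\cdot i}. \]

Given $\alpha=(i_1,\dots,i_r)$ and $j$, choose $k\in K_j$ whose cheapest path $\pi$ has label $\alpha$. Put $\varphi=e^{\Lambda\omega_\pi(k)}$. By \eqref{eq:dom},
\[ \varphi\sum_qy_{iq}f_q(k)\longrightarrow\sum_{s=1}^r(r+1-s)\,\frac1D\sum_{h=1}^D(-1)^{u_h\cdot(i+i_s)}. \]
By \eqref{eq:bias}, the limit is within $r^2\beta=1/20$ of $\theta_i(\alpha)$. There are finitely many triples $(\alpha,j,i)$, so one large $\Lambda$ gives \eqref{eq:select} for all of them.
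\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We first show that one block can control the order of the items outside it. The items of the block itself end up at the bottom. To make every item a contender, we then use several blocks, which operate in widely separated ranges of $k$.

\begin{lem}\label{lem:stage}
Let the items, already divided into classes, be partitioned into sets $G,P,O$. Suppose that $G$ is the block of a network, and that $P$ has the same number $\mu\ge1$ of items in each class. Let $y_{iq}$, for $i\notin G$ and outputs $q$, be real numbers with
\begin{equation}\label{eq:zero}
\sum_{i\in P\cap I_t}y_{iq}=0\qquad\text{for all }t\text{ and }q.
\end{equation}
Put $F_i(k)=\sum_qy_{iq}f_q(k)$, and let $K\subset(0,\infty)$ be finite.

There is a cyclic array whose entries are finite and negative in the columns of $G$, zero in the columns of $P$, and $-\infty$ in the columns of $O$, such that for all $k\in K$ the vector $v=v(Y(k))$ satisfies:
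\begin{enumerate}
\item $v_i>v_l$ whenever $i\notin G$ and $l\in G$;
\item $v_i>v_l$ whenever $i,l\notin G$ and $F_i(k)>F_l(k)$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\epsilon$ so small that every strict inequality among the $F_i(k)$, for $k\in K$, also holds among the $F_i^\epsilon(k)=\sum_qy_{iq}f^\epsilon_q(k)$. Within $G$ use the entries \eqref{eq:block}. For $i\in I_t\setminus G$ put
\[ B_{i,(q,\sigma',t+1)}=-1+\gamma\sigma'y_{iq}, \]
where $y_{iq}=0$ if $q$ is not an output. These entries are negative for small $\gamma$. Fix $k\in K$, and call the resulting matrix $Y_\gamma$. It is irreducible on $G\cup P$ and its other columns are zero, so it is simple.

Consider $\gamma=0$. Items outside $G$ in the same class have identical rows, and hence equal scores. Moreover, the submatrix on $G\cup P$ is invariant under a permutation that preserves $P$, moves each class to the next, and sends $(p,\sigma,t)$ to $(p,\sigma,t+1)$. So the Perron vector $w$ can be scaled to equal $1$ on all items outside $G$, and its entries $w_{p,\sigma}$ on $G$ do not depend on the class.

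Write $\rho=\rho(Y_0)$ and $S=\sum_{q,\sigma'}w_{q,\sigma'}$. The rows outside and inside $G$ give
\[ \rho=\mu+e^{-k}S,\qquad \rho\,w_{p,\sigma}\le\mu+e^{-2k}S. \]
Thus $w_{p,\sigma}<1$, and (1) holds for small $\gamma$.

On $G$ we have $\rho w=Q(k)w+\mu\mathbf 1$, so Lemma \ref{lem:block} applies. Let $g=Y'w$, where $Y'$ is the derivative of $Y_\gamma$ at $0$. Then $g$ vanishes on $G$, and for $i\notin G$,
\[ g_i=ke^{-k}\sum_qy_{iq}(w_{q,+}-w_{q,-})=ke^{-k}\kappa F_i^\epsilon(k). \]
Since the columns of $O$ are zero, each coordinate of $Y_0g$ is the sum of $g$ over one of the sets $P\cap I_t$. These sums vanish by \eqref{eq:zero}. By Lemma \ref{lem:pert}(2), the scores outside $G$ are proportional to
\[ 1+\gamma\,\frac{ke^{-k}\kappa}{\rho}\,F_i^\epsilon(k)+O(\gamma^2). \]
This gives (2) for small $\gamma>0$. As $K$ is finite, one $\gamma$ works for all $k\in K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
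Take the network, the numbers $y_{iq}$ and the sets $K_j$ from Lemma \ref{lem:select}, and put $K=\bigcup_jK_j$. Among the $n$ items choose $2r+1$ disjoint copies $G_1,\dots,G_{2r+1}$ of the block. They use at most $6(2r+1)n^{2/3}\le n/2$ items. Put $(n\bmod3)$ further items into a set $O_0\subset I_0$. Divide the set $P_0$ of remaining items equally among the classes. For large $n$, each class contains at least $10r^2$ items of $P_0$.

\emph{One block at a time.} For $1\le\tau\le2r+1$ put
\[ O_\tau=O_0\cup\bigcup_{\tau'<\tau}G_{\tau'},\qquad P_\tau=P_0\cup\bigcup_{\tau'>\tau}G_{\tau'}. \]
For $i\in I_t$, let $y^\tau_{iq}$ be $y_{iq}$ minus the average of $y_{lq}$ over $l\in P_\tau\cap I_t$. These numbers satisfy \eqref{eq:zero}. Apply Lemma \ref{lem:stage} to $G_\tau,P_\tau,O_\tau$ and $y^\tau$. Call the resulting array $B^\tau$ and its matrix $Y^\tau(k)$.

Let $\alpha$ be a list that avoids $G_\tau$, and let $k\in K_j$ and $\varphi$ satisfy \eqref{eq:select}. The target scores sum to at most $r^2$, so their average over $P_\tau\cap I_t$ is at most $1/10$. Therefore
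\[ \Bigl|\varphi\sum_qy^\tau_{iq}f_q(k)-\theta_i(\alpha)\Bigr|\le\frac3{10}\qquad\text{for all }i. \]
Distinct target scores differ by at least $1$. Parts (1) and (2) of Lemma \ref{lem:stage} now show that $v(Y^\tau(k))$ begins with $\alpha$.

\emph{Combining the blocks.} For $H>1$ define one cyclic array by
\[ B_{il}=\begin{cases}H^{-\tau}B^\tau_{il}&\text{if }l\in G_\tau,\\ 0&\text{if }l\in P_0,\\ -\infty&\text{if }l\in O_0.\end{cases} \]
Its matrix $Y$ is simple at every exponent. At the exponent $H^\tau k$, an admissible entry in a column of $G_{\tau'}$ equals $\exp(kH^{\tau-\tau'}B^{\tau'}_{il})$. Let $H\to\infty$. Since $B^{\tau'}_{il}$ is finite and negative, this entry tends to $0$ if $\tau'<\tau$ and to $1$ if $\tau'>\tau$. Hence
\[ Y(H^\tau k)\longrightarrow Y^\tau(k). \]
By Lemma \ref{lem:pert}(1), we can fix $H$ so that all strict inequalities among the entries of $v(Y^\tau(k))$ also hold in $v(Y(H^\tau k))$, for all $\tau$ and all $k\in K$. By Lemma \ref{lem:cyclic}, some APCM satisfies the same inequalities at the same exponents.

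This APCM has the required property. Two lists contain at most $2r$ items, so both avoid some $G_\tau$. For each $j$, choose $k\in K_j$ satisfying \eqref{eq:select} for the first list if $j$ is odd, and for the second list if $j$ is even. Put $k_j=H^\tau k$.
\end{proof}

The property is witnessed by finitely many strict inequalities, so it holds on a nonempty open set of APCMs. In particular $A$ can be taken rational, and then integral after rescaling $k$.

\section{Margins and upper bounds}\label{sec:bounds}
\subsection{Proof of Theorem \ref{thm:margin}}
The score differences in Lemma \ref{lem:block} are small. We amplify them by turning them into gaps between Perron roots, because the eigenvector depends on the reciprocals of these gaps. Theorem \ref{thm:margin} follows from Corollary \ref{cor:Z} and the next proposition, with $N=\lfloor m/108\rfloor$.

\begin{prop}\label{prop:margin}
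Suppose $Z(N)\ge1$. For all $r\ge2$, $x,y\in\R^r$ and $\delta>0$, the two properties in Theorem \ref{thm:margin} can be achieved with at most $108N$ auxiliary items and $T=2Z(N)$ exponents, all greater than $1$.
\end{prop}

\begin{proof}
Let $f$ attain $Z(N)$. Replacing $f(k)$ by $f(k-1)$ only changes the coefficients of the network. So we may choose $1<k_1<\dots<k_T$ with $f(k_j)=0$ for odd $j$ and $f(k_j)\ne0$ for even $j$.

For $\eta>0$ there is a network of size at most $6N$ with two outputs $q_1,q_2$ and values
\[ f_1=f^2+\eta^2,\qquad f_2=\eta. \]
To build it, put two copies of the network for $f$ in series and add two paths of constant weight. As $\eta\to0$, the ratio $f_2(k_j)/f_1(k_j)$ tends to $\infty$ for odd $j$ and to $0$ for even $j$. Fix $\eta$ so small that, at each $k=k_j$, the vector
\begin{equation}\label{eq:target}
\Bigl(\frac{e^{kx_i}}{f_1(k)}+\frac{e^{ky_i}}{f_2(k)}\Bigr)_{i\le r}
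\end{equation}
satisfies \eqref{eq:margin}, with $y$ in place of $x$ for even $j$. Then fix $\epsilon$ so small that $f_1^\epsilon,f_2^\epsilon$ are positive at every $k_j$, and the same inequalities hold with $f^\epsilon_1,f^\epsilon_2$ in \eqref{eq:target}.

Let $k$ be one of the $k_j$, and let $Q=Q(k)$ be the matrix of the block of this network. It is irreducible. Let $\rho$ be its Perron root, and let $w,\ell$ be positive right and left eigenvectors with $\ell w=1$. By symmetry $w$ does not depend on the class, so Lemma \ref{lem:block} applies with $\mu=0$.

For $s=1,2$, subtract $\gamma\sigma'$ from the array entries in all columns $(q_s,\sigma',t)$, and call the new matrix $Q_s$. No edge of the network enters an output. So in each row, the entry of $Q$ in an admissible column $(q_s,\sigma',t)$ depends on neither $s$ nor $\sigma'$. The derivative of $Q_sw$ at $\gamma=0$ is therefore $-(w_{q_s,+}-w_{q_s,-})$ times a positive vector independent of $s$. Lemmas \ref{lem:pert}(2) and \ref{lem:block} give
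\begin{equation}\label{eq:gap}
\rho-\rho(Q_s)=\gamma\kappa_1f_s^\epsilon(k)+O(\gamma^2),
\end{equation}
with $\kappa_1>0$ independent of $s$. In particular $\rho(Q_s)<\rho$ for small $\gamma>0$.

Take three copies of the block as auxiliary items. There are at most $3\cdot6\cdot6N=108N$ of them. Put the items $1,\dots,r$ in class $0$ and list them last. Consider the cyclic array with matrix
\[ Y(k)=\begin{pmatrix}Q&0&0&0\\ C&Q_1&0&0\\ C&0&Q_2&0\\ 0&E_1&E_2&0\end{pmatrix}. \]
Here $C$ has $1$ at every admissible position. At its admissible positions, row $i$ of $E_1$ has $e^{k(x_i+\Gamma)}$ and row $i$ of $E_2$ has $e^{k(y_i+\Gamma)}$, for a constant $\Gamma$ chosen below. This matrix is simple with Perron root $\rho$, and it has the positive eigenvector
\[ \bigl(w,\ u_1,\ u_2,\ (E_1u_1+E_2u_2)/\rho\bigr),\qquad u_s=(\rho I-Q_s)^{-1}Cw. \]

Let $\Pi_s$ be the spectral projection of $Q_s$ for $\rho(Q_s)$. As $\gamma\to0^+$ we have $\Pi_s\to w\ell$. Since $\rho$ is a simple eigenvalue of $Q$, we also have $(\rho I-Q_s)^{-1}=\Pi_s/(\rho-\rho(Q_s))+O(1)$. With \eqref{eq:gap} this gives
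\[ \gamma u_s\longrightarrow\frac{\ell Cw}{\kappa_1f_s^\epsilon(k)}\,w. \]
So, up to a common factor, the scores of the items $1,\dots,r$ converge to \eqref{eq:target} with $f_s^\epsilon$ in place of $f_s$. Their ratios do not depend on $\Gamma$. Fix $\gamma$ so small that the required inequalities hold at every $k_j$. Then choose $\Gamma$ so large that these items are ahead of all the others at every $k_j$. Lemma \ref{lem:cyclic} completes the proof.
\end{proof}

The theorem would fail without auxiliary items, because the first and last places cannot be exchanged often.

\begin{prop}\label{prop:ends}
Consider an $n\times n$ APCM with $n\ge2$, and exponents $0<k_0<\dots<k_s$. Suppose that item $i$ is strictly first and item $l$ strictly last at $k_j$ for even $j$, and that their roles are exchanged for odd $j$. Then $s\le2n-3$.
\end{prop}

\begin{proof}
Let $S_i(k)$ be the sum of row $i$ of $X^{(k)}$. If $i$ is strictly first and $l$ strictly last, the eigenvector equation gives $S_i(k)>\rho(X^{(k)})>S_l(k)$. Hence $S_i-S_l$ has at least $s$ zeros. After the diagonal terms cancel, it is a nonzero combination of at most $2n-2$ exponentials.
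\end{proof}

\subsection{The maximal number of reversals}
Say that items $i,l$ are \emph{reversed $s$ times} if $v_i(k)-v_l(k)$ takes nonzero values of alternating sign at some $0<k_0<\dots<k_s$. Let $R(n)$ be the largest such $s$ over all APCMs on at most $n$ items.

We use the following fact \cite{mv}. The $n\times n$ determinant is the path sum of an acyclic graph with $n^{O(1)}$ nodes and edges, whose edge weights are constants or matrix entries up to sign. Replacing edges by networks and restoring the layers, we see that a determinant whose entries are output values of networks of size at most $N$ is itself the output value of a network of size $(nN)^{O(1)}$.

\begin{thm}\label{thm:equiv}
There is an absolute constant $C_0$ such that the following hold for all $n,N\ge2$.
\begin{enumerate}
\item $Z(N)\le R(108N+2)$ and $R(n)\le Z(n^{C_0})$.
\item $R(n)<2^{3n^2/2}$.
\item If an $n\times n$ APCM has integer entries of absolute value at most $W$, then each pair of items is reversed at most $Wn(n-1)$ times.
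\end{enumerate}
\end{thm}

\begin{proof}
The first inequality is Proposition \ref{prop:margin} with $x=(1,0)$, $y=(0,1)$ and $\delta=1/2$.

For the other claims we use the equation of the Kalman variety of a hyperplane \cite{os}. The relevance of this variety to ranking was suggested in \cite[Section 5]{tran}. Suppose that $i,l$ are reversed $s$ times. Let $u$ be the row vector $e_i-e_l$, and let $\mathcal K(X)$ be the determinant of the matrix with rows $u,uX,\dots,uX^{n-1}$. This is a homogeneous polynomial of degree $\binom n2$ in the $n^2$ entries of $X$. It is nonzero, since $X$ can be chosen to permute cyclically a basis containing $u$. It vanishes whenever $X$ has an eigenvector with $v_i=v_l$, because every row $uX^j$ annihilates that vector.

Choose a positive matrix $\Theta$ with $\mathcal K(\Theta\circ X^{(1)})\ne0$, so close to the all-ones matrix that the $s+1$ alternating signs persist for the Perron vectors of $\Theta\circ X^{(k)}$. By continuity, the function
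\[ k\longmapsto\mathcal K(\Theta\circ X^{(k)}) \]
has at least $s$ positive zeros, and it is not identically zero.

Each entry of $u(\Theta\circ X^{(k)})^j$ is the output value of a network of size $O(n^2)$. Hence our function is computed by a network of size $n^{O(1)}$, which proves (1). The polynomial $\mathcal K$ has at most $2^{n^2+\binom n2}\le2^{3n^2/2}$ monomials, so (2) follows from Descartes' rule. In case (3), the function is a combination of the $e^{jk}$ with $j$ an integer and $|j|\le W\binom n2$. Descartes' rule gives the claim.
\end{proof}

So, up to a polynomial change of size, bounding the number of reversals is the same problem as bounding $Z$. The next corollary shows what an upper bound matching our construction would entail. Its argument follows Koiran's approach to the permanent through real zeros \cite{koiran}. By \emph{Valiant's conjecture over $\R$} we mean that the $m\times m$ permanent cannot be written, for all $m$, as a determinant of size $m^{O(1)}$ whose entries are variables or real constants.

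\begin{cor}\label{cor:valiant}
If $R(n)\le2^{n^{o(1)}}$, then Valiant's conjecture over $\R$ holds.
\end{cor}

\begin{proof}
Suppose the conjecture fails. Consider the polynomial
\[ \sum_{b\in\{0,1\}^m}\ \prod_{i=0}^{m-1}(1-b_i+b_iy_i)\prod_{i,l=0}^{m-1}(1-b_ib_l+b_ib_lz_{il}). \]
It is a Boolean sum of a formula of polynomial size. By Valiant's completeness theorem \cite{valiant}, every such sum is a permanent of size $m^{O(1)}$ whose entries are variables or constants. It is therefore also a determinant of the same kind.

Substitute $z_{il}=\exp(-2^{i+l})$, $y_0=-e^{2k}$, and $y_i=\exp(2^{i+1}k)$ for $i\ge1$. Writing $j=\sum_ib_i2^i$, we obtain a network of size $m^{O(1)}$ with value
\[ \sum_{j=0}^{2^m-1}(-1)^je^{2jk-j^2}=e^{k^2}\sum_{j=0}^{2^m-1}(-1)^je^{-(j-k)^2}. \]
Since $2\sum_{h\ge1}e^{-h^2}<1$, this function has sign $(-1)^k$ at $k=0,1,\dots,2^m-1$. Thus $Z(m^{O(1)})\ge2^m-1$. By Theorem \ref{thm:equiv}(1), there is $a>0$ with $R(n)\ge2^{n^a}$ for all large $n$.
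\end{proof}

\section{Discussion and Open Problems}\label{sec:open}
Our examples describe the worst case. We have no control over their consistency index, and Theorem \ref{thm:equiv}(3) shows that data recorded on a short integer scale cannot behave in this way. We also do not claim that the length $c\log n$ is optimal.

\medskip\noindent
\textbf{Problem 1:} \emph{How long can the lists be? For large $n$, can one matrix produce all $n!$ rankings?}
\medskip

Proposition \ref{prop:ends} rules out superpolynomially many alternations for lists of length $n$. It does not prevent a matrix from visiting each ranking once.

\medskip\noindent
\textbf{Problem 2:} \emph{Is $R(n)\ge2^{n^a}$ for some $a>0$ and all large $n$?}
\medskip

We have shown that $n^{\Omega(\log n)}\le R(n)<2^{3n^2/2}$. Koiran's real $\tau$-conjecture, which predicted few real zeros for sums of products of sparse polynomials, is refuted in the recent preprint \cite{tau}. We have not used that result. Such expressions become networks when $e^k$ is substituted for the variable, and Proposition \ref{prop:margin} converts any lower bound for $Z$ into reversals with large margins.

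\medskip\noindent
\textbf{Problem 3:} \emph{Is the number of reversals polynomial in $n$ if we only count exponents at which $X^{(k)}$ has consistency index below a fixed threshold?}
\medskip

The consistency index is $(\rho(X^{(k)})-n)/(n-1)$. A positive answer would show that Saaty's acceptance test limits the influence of the base.

\section{Summary}
For every large $n$ we constructed one comparison matrix on which the choice of base puts any list of $\lfloor c\log n\rfloor$ items at the top of the Principal Eigenvector ranking. With $m$ auxiliary items, the scores of the other items can alternate $m^{\Omega(\log m)}$ times between neighborhoods of any two prescribed vectors. Up to a polynomial change of size, the maximal number of reversals equals the maximal number of positive zeros of a network. An upper bound of $2^{n^{o(1)}}$ on it would separate the permanent from the determinant over $\R$.

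\end{document}
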